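# NO META-SOLVER MAKES DOUBLE ORACLE STRONGLY POLYNOMIAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Double oracle (DO) and policy-space response oracles (PSRO) solve a zero-sum game by repeatedly adding best responses to mixtures of the strategies found so far. The rule that picks the mixtures is the *meta-solver*. On a known hard family of game trees, changing the meta-solver reduces the number of rounds from exponential to linear. We ask whether some meta-solver solves every game tree in a number of rounds polynomial in the size of the tree, whatever the payoffs, and prove that none does. For every $n$ we construct a symmetric zero-sum game with $O(n^3)$ sequences on which $2^n-1$ rounds must pass before any mixture of the population is optimal. Each player moves at most twice, and the game has a pure equilibrium. The bound holds for all meta-solvers at once, including those that know the whole game, for every tie-breaking rule, and for any number of oracle calls per round. As in the known lower bounds for interior-point methods, the payoffs have exponentially many bits and the remaining error is tiny. Small error is unavoidable in such a bound: a meta-solver that draws Dirichlet weights and never reads a payoff has expected exploitability $O(\sqrt{d\log T/T})$ after $T$ rounds on every game tree with $d$ sequences.

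## 1 INTRODUCTION

Double oracle (McMahan et al., 2003) and PSRO (Lanctot et al., 2017) keep a population of strategies for each player. In every round a meta-solver picks a mixture of each population, and an oracle adds a best response to the opponent's mixture. Oracle calls dominate the cost, so the quantity to bound is the number of rounds. The generic bound is the number of pure strategies, which is exponential in the size of a game tree.

Zhang & Sandholm (2024) showed that exponentially many rounds can occur. Their trees $G_k$ have $k$ chance states, and DO takes $2^{k-1}$ rounds on them if an adversary selects both the restricted equilibria and the best responses. They asked whether these adversarial assumptions can be removed, and whether a simple modification of DO is polynomial on trees. Anonymous (2026) showed that on $G_k$ it is enough to modify the meta-solver. An anchored quantal-response equilibrium, or a Nash equilibrium mixed with a little uniform mass, gets below the gap $2/k$ within $4k$ rounds.

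That result suggests a general question.

> *Is there a meta-solver with which DO solves every zero-sum game tree in a number of rounds polynomial in the size of the tree?*

We call such a bound *strongly polynomial*, because it does not depend on the payoffs. There are reasons to expect one. Variants of DO that recombine the actions of different strategies have such a bound (Bošanský et al., 2014; McAleer et al., 2021). Moreover, the pure strategies of a tree are $0/1$ vectors, and oracle methods over $0/1$ vectors are often strongly polynomial (Frank & Tardos, 1987; Radzik, 1992).

The answer is no. We construct a small tree whose pure strategies have *heights* $0,\dots,2^n-1$. Every best response to a mixture of strategies of height at most $t$ has height at most $t+1$, and every optimal strategy uses the top height. The choice of mixtures therefore cannot help.

The theorem measures size by the tree and concerns exact or very accurate solutions. Its payoffs are rationals of $2^{O(n)}$ bits, so it is not an exponential bound in the bit length. We also show that no such bound is possible at inverse-polynomial accuracy.

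**Contributions.**

1. **A compact counter.** We construct a polyhedral cone of size $O(n^3)$ whose points are reward vectors for $2^n$ strategies. A point whose clock reads at most $t$ is always maximized by a strategy of index at most $t$ (Lemma 4.4).
2. **A lower bound for every meta-solver.** We embed this cone in a game tree on which every population method needs $2^n-1$ rounds, under any tie-breaking (Theorem 5.3, Corollary 5.4).
3. **Escape at polynomial accuracy.** Random Dirichlet weights reach expected exploitability $\varepsilon$ in $\tilde O(d/\varepsilon^2)$ rounds on every tree with $d$ sequences, without a meta-game (Theorem 6.1).

## 2 RELATED WORK

**Double oracle and PSRO.** Many variants differ only in the mixtures they submit to the oracle. Examples are fictitious play, replicator meta-solvers (Lanctot et al., 2017), the perturbed meta-solvers of Anonymous (2026), and the pools of mixtures of Zhang et al. (2026). Our lower bound covers all of them when the oracle is exact. It does not cover methods that recombine actions, or that perturb payoffs inside the oracle (Dziwoki & Horčík, 2026).

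**Lower bounds.** The bigger-number game of Zhang & Sandholm (2024) has the height property above, and we take that goal from them. They realize it as a small partially observable stochastic game, which unfolds to an exponentially large tree. Their bounds for small trees need an adversarial Nash meta-solver. Zhang et al. (2026) prove a bound linear in the number of pure strategies for meta-solvers that read only the restricted matrix, on a normal-form game that depends on the meta-solver. We know of no earlier bound that is superpolynomial in the size of the tree and holds for all meta-solvers.

**Strong polynomiality.** The closest results in spirit show that interior-point methods are not strongly polynomial, first for the logarithmic barrier (Allamigeon et al., 2018) and then for all self-concordant barriers (Allamigeon et al., 2022). They too use doubly exponential coefficients. Our construction is different and borrows three standard devices: reflection formulations of polygons (Ben-Tal & Nemirovski, 2001; Kaibel & Pashkovich, 2011), the intervals of a binary indexed tree (Fenwick, 1994), and the encoding of a linear program as a symmetric game (Dantzig, 1951).

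**Perturbation.** Section 6 is a form of follow-the-perturbed-leader (Kalai & Vempala, 2005) in which the history is reweighted, as in van Erven et al. (2014) and Li & Tewari (2018). The bound of Li & Tewari is quadratic in the number of pure strategies. Ours depends on the rank, through the elliptical potential argument (Abbasi-Yadkori et al., 2011). Zhang et al. (2026) use Dirichlet mixtures to propose candidates, which they then select by evaluating payoffs.

## 3 PRELIMINARIES

A finite zero-sum game has a payoff $u(x,y)$ to player 1, extended bilinearly to mixed strategies. The *exploitability* of a profile is
$$\mathrm{NashConv}(\mu,\nu)=\max_x u(x,\nu)-\min_y u(\mu,y).$$
The game is *symmetric* if $u(x,y)=-u(y,x)$. Its value is then $0$, and a strategy is *optimal* if no strategy earns a positive payoff against it.

All trees have perfect recall. Pure strategies are reduced, meaning that they specify no action at information sets that the player's own choices exclude. If each player has at most $d$ sequences, the normal-form matrix has rank at most $d$ (Koller et al., 1994).

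**Definition 3.1 (Population method).** A *population method* keeps a set of strategies for each player. In each round it may add any number of strategies, each an exact best response to some mixture of the opponent's population at the start of that round.

The definition places no restriction on how the mixtures are chosen or how ties are broken.

**Hoffman's bound.** For every matrix $Q$ there is a constant $C_Q$ with the following property. If all entries of $Qz$ are at most $\zeta\ge0$, then some $z'$ satisfies $Qz'\le0$ and $\|z-z'\|_\infty\le C_Q\zeta$ (Hoffman, 1952). If $Q$ is rational with encoding length $\varphi$, one may take $C_Q\le2^{\mathrm{poly}(\varphi)}$ (Schrijver, 1986, Theorem 10.5).

**Parameters.** Fix $n\ge2$ and set
$$N=2^n,\quad L=8N,\quad \beta=1+\frac1{4N^2},\quad H=3n+5,\quad q=\beta^{2^H},\quad \gamma=4^{-n}q^{-nN}.$$
Since $\beta^{4N^2}\ge2$ and $2^H=4N^2\cdot8N$,
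$$q\ge2^{8N}\ge2^{10+4n}\ge(4nL)^2. \tag{1}$$
Intervals of indices contain only integers. For $i\in[0,N-1]$ we write $i=\sum_{j<n}2^ji_j$ with $i_j\in\{0,1\}$.

## 4 A COUNTER THAT MIXING CANNOT ADVANCE

This section builds a family of reward vectors over $N$ strategies. Section 5 makes the opponent's mixture supply one of these vectors.

**Definition 4.1 (Rungs).** A *rung* is an integer $e\in[0,N-1]$. Its *level* $k(e)\in[0,n]$ is the number of trailing ones in its binary expansion. Its *interval* is
$$I_e=\{i\in[0,N-1]:\ i_j=e_j\text{ for all }j\ge k(e)\}=[\,e-2^{k(e)}+1,\ e\,].$$

A rung of level $k<n$ has $e_k=0$ and is determined by its bits above position $k$. The only rung of level $n$ is $N-1$, and its interval is $[0,N-1]$.

For $\rho>1$ and $I\subseteq[0,N-1]$, define the *moment cone*
$$\mathcal M_\rho(I)=\mathrm{cone}\{(\rho^i,1,\rho^{-i}):i\in I\}\subset\mathbb R^3 .$$
By Cauchy–Schwarz, each of its points $(x,y,z)$ satisfies $y^2\le xz$. Call $I$ a *subcube* if it is obtained from $[0,N-1]$ by fixing some of the bits, possibly none.

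**Lemma 4.2 (Compact moment cones).** *If $I$ is a subcube, then $\mathcal M_\rho(I)$ is a linear image of a cone defined by at most $n$ inequalities in at most $n+1$ nonnegative variables.*

**Definition 4.3 (Signals).** A *signal* consists of nonnegative numbers $m_{-1},m_0,\dots,m_n$, $c_{k,j,b}$ and $y_{k,h}$, where $k,j\in[0,n-1]$, $b\in\{0,1\}$ and $h\in[0,H]$. For every $k\in[0,n-1]$ they satisfy:

- **(S1)** For every $j$, we have $(m_{k-1},m_k,m_{k+1})=w_0+w_1$, where $w_b\in\mathcal M_q(\{i:i_j=b\})$ has middle coordinate $c_{k,j,b}$.
- **(S2)** $y_{k,H}=m_{k-1}$, and $(y_{k,h+1},y_{k,h},m_k)\in\mathcal M_{\beta^{2^h}}([0,N-1])$ for every $h<H$.
- **(S3)** $m_k+(\beta-1)\sum_j2^jc_{k,j,1}\le y_{k,0}$.

Collect these numbers and the auxiliary variables of Lemma 4.2 in one vector $a$. The signals then form a cone
$$\mathcal S=\{a\in\mathbb R^D_{\ge0}:Ba\le0\},\qquad B\in\mathbb Q^{E\times D},\qquad D,E=O(n^3),$$
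and the entries of $B$ have $2^{O(n)}$ bits. We regard $m_k$ and $c_{k,j,b}$ as coordinate functions on $\mathbb R^D$.

The *reward* of a rung $e$ of level $k$ is the linear function
$$\sigma_e(a)=4^{-k}\Big(m_k-L\sum_{j=k}^{n-1}c_{k,j,1-e_j}\Big). \tag{2}$$
In particular, $\sigma_{N-1}=4^{-n}m_n$.

Each time $t\in[0,N-1]$ has a *pure signal* $a^t\in\mathcal S$, given by
$$m_k=q^{-kt},\qquad c_{k,j,b}=m_k\,\mathbb I[t_j=b],\qquad y_{k,h}=m_k\beta^{2^ht}.$$
Here each triple in (S1) and (S2) is a multiple of the $t$-th generator of its cone, and (S3) is Bernoulli's inequality. Under $a^t$, a rung has positive reward if its interval contains $t$ and negative reward otherwise. Hence
$$\sigma_e(a^t)<0\qquad\text{for all }e<t. \tag{3}$$

We call $\log_q(m_{-1}/m_0)$ the *clock* of a signal. The clock of $a^t$ reads $t$. The key fact is that no signal favors a rung beyond its clock.

**Lemma 4.4 (No look-ahead).** *Every $a\in\mathcal S$ satisfies $\max_e|\sigma_e(a)|\le nL\,m_0$ and $\sigma_{N-1}(a)\ge\gamma m_0$. If also $m_{-1}\le q^\tau m_0$ for an integer $\tau\in[0,N-2]$, then*
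$$\max_{e\le\tau}\sigma_e(a)\ \ge\ \max_{e>\tau}\sigma_e(a)+\gamma m_0 . \tag{4}$$

The proof is in Appendix A. To see the mechanism, mix pure signals with weights $\pi_t$. Level $k$ then sees the tilted weights $\pi_tq^{-kt}$, and it rewards a rung only if these weights concentrate on that rung's interval. A reward at a low level outbids all rewards at higher levels. One can remove it by mixing in an earlier time, but the tilt then makes the higher levels see that earlier time.

## 5 THE EXPONENTIAL LOWER BOUND

In the game, a player assembles a signal by mixing over its $D$ coordinates. Further actions punish mixtures that leave $\mathcal S$, or whose clock runs ahead of the player's own rungs.

**Definition 5.1 (The family $\Gamma_n$).** Each player's pure strategies are the $N$ rungs and $D+E$ *guards*, one for each column and one for each row of $B$. Let $\Lambda$ be the large constant fixed in Appendix B. Represent a mixed strategy by $z=(p,a,v)$, where:

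- $a_i$ is $\Lambda$ times the probability of column guard $i$;
- $v_l$ is $\Lambda$ times the probability of row guard $l$;
- $p_e$ is the probability of rung $e$, with the total probability of the guards added to $p_0$.

The payoff is $u(z,z')=F(z,z')-F(z',z)$, where
$$F(z,z')=\sum_ep_e\,\sigma_e(a')+m_0(a)\,m_{-1}(a')+v^\top Ba'. \tag{5}$$

**The game tree.** Both players first make a hidden choice of a guard or of a level $k\in[0,n]$. Chance then draws $j\in[0,n-1]$ uniformly and announces it. A player who chose a level $k<j$ now picks a bit, still without seeing the opponent's actions.

A pure strategy that chooses level $k$ thus specifies the bits above position $k$, so it is a rung. The vectors $a$ and $v$ depend only on a player's first move. By (2), the payoff is a sum of a term that depends only on the first moves and, for each $j$, a term that depends only on the first moves and the bits chosen at $j$. At a leaf reached through $j$, pay the first term plus $n$ times the $j$-th term. The expected payoff is then $u$.

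The tree has $O(n^3)$ sequences per player and $O(n^7)$ leaves. Its last two stages have the same form as $G_k$: a public chance state followed by a choice of bits. Rescaling the leaves into $[-1,1]$ changes neither best responses nor optimal strategies.

**Payoffs against a mixture.** For $z=(p,a,v)$ and $\alpha\in\mathbb R^D$, put
$$R_z(\alpha)=m_0(\alpha)m_{-1}(a)-m_0(a)m_{-1}(\alpha)-\sum_ep_e\sigma_e(\alpha)-v^\top B\alpha .$$
This is linear in each of $z$ and $\alpha$. Write $\mathbf 1_i$ for the $i$-th unit vector. Against $z$,
$$\begin{aligned}
&\text{rung }e\text{ earns} &&\sigma_e(a),\\
&\text{row guard }l\text{ earns} &&\sigma_0(a)+\Lambda\,(Ba)_l,\\
&\text{column guard }i\text{ earns} &&\sigma_0(a)+\Lambda\,R_z(\mathbf 1_i).
\end{aligned} \tag{6}$$

Say that $z$ *lags behind* $\tau$ if $\sum_ep_e\sigma_e(a^\tau)<0$. This property is preserved under mixing.

**Lemma 5.2 (Guards).** *Let $z=(p,a,v)$ be a mixed strategy that lags behind $\tau\in[1,N-1]$, and let $S=\max_e|\sigma_e(a)|$. Suppose that no guard earns more than $S$ against $z$. Then $\sigma_{N-1}(a)>0$, and every rung that maximizes $\sigma_e(a)$ satisfies $e\le\tau$.*

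Give rung $e$ *height* $e$, and give every guard height $0$.

**Theorem 5.3 (One rung per round).** *The game $\Gamma_n$ is a symmetric zero-sum game tree with $O(n^3)$ sequences and rational payoffs of $2^{O(n)}$ bits. It has the following properties.*

1. *Every pure best response to a mixture of strategies of height at most $t$ has height at most $t+1$.*
2. *No mixture of strategies of height at most $2^n-2$ is optimal.*
3. *The rung of height $2^n-1$ is an optimal pure strategy.*

*Parts 1 and 2 remain true if the uniformly random behavioral strategy is counted as an additional strategy of height $0$.*

**Corollary 5.4 (No meta-solver is strongly polynomial).** *Run any population method on $\Gamma_n$, with payoffs rescaled into $[-1,1]$ and with any tie-breaking rule.*

1. *From strategies of height $0$, or from the uniformly random behavioral strategy, it needs at least $2^n-1$ rounds before some mixture of a population is optimal.*
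2. *From independent uniformly random pure strategies, it needs at least $2^{n-1}$ rounds with probability at least $1/4$.*

*The same bounds hold for reaching exploitability below some $\varepsilon_n\ge2^{-2^{O(n)}}$.*

The proofs are in Appendix B. In terms of the number $d$ of sequences, the bound is $2^{\Omega(d^{1/3})}$. It also excludes any guarantee of the form $\mathrm{poly}(d)\,(\log(1/\varepsilon))^{o(1)}$.

*Remark 5.5 (Recombination).* With exact solves, each unsuccessful round of extensive-form DO adds a sequence to its restricted game (McAleer et al., 2021). It therefore solves $\Gamma_n$ in $O(n^3)$ rounds. Corollary 5.4 separates it exponentially from every population method.

*Remark 5.6 (Ties play no role).* Part 1 of Theorem 5.3, and the positivity of the exploitability in part 2, amount to finitely many strict inequalities between continuous functions on compact sets. The round bound therefore survives every sufficiently small perturbation of the leaf payoffs.

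## 6 ESCAPE AT POLYNOMIAL ACCURACY

The exploitability in Corollary 5.4 is very small. No bound against all meta-solvers can keep it inverse-polynomial, because a simple perturbation of fictitious play escapes on every tree.

**Algorithm 1: Dirichlet meta-solver.** Start from any $x_0,y_0$. In round $t=1,2,\dots$:

1. Draw $\mu^t$ on the list $x_0,\dots,x_{t-1}$ and $\nu^t$ on the list $y_0,\dots,y_{t-1}$, with fresh $\mathrm{Dirichlet}(3,\dots,3)$ weights.
2. Append a best response $x_t$ to $\nu^t$ and a best response $y_t$ to $\mu^t$, keeping repetitions.

**Theorem 6.1 (Escape without a meta-game).** *Let the payoff matrix have entries in $[-1,1]$ and rank at most $d$. Let ties be broken by an adversary who sees all past and current draws. Then for every $T\ge1$,*
$$\mathbb E\,\mathrm{NashConv}(\mu^T,\nu^T)\le19\sqrt{\frac{d\ln(T+1)}{T}} .$$

The proof is in Appendix C. The theorem applies to every tree with $d$ sequences per player. The meta-solver reads no payoffs, so noise in the meta-game has no effect on it.

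## A PROOFS FOR SECTION 4

**Proof of Lemma 4.2 (compact moment cones).** Write $\omega_i=(\rho^i,1,\rho^{-i})$. Begin with the singleton $\{\min I\}$, whose cone is a ray, and free the unfixed bits in increasing order.

Suppose the current set is $J$ and the next free bit is $j$. Then $2^j>\max J-\min J$, and $J$ is symmetric about its midpoint. With $\kappa=\min J+\max J+2^j$, the next set is
$$J'=J\cup(J+2^j)=J\cup(\kappa-J),$$
and $2i<\kappa$ for every $i\in J$.

Put $\phi(x,y,z)=\rho^\kappa z-x$ and $\delta=(1,0,-\rho^{-\kappa})$. For $i\in J$,
$$\phi(\omega_i)=\rho^{\kappa-i}-\rho^i>0,\qquad \omega_i+\phi(\omega_i)\,\delta=\omega_{\kappa-i}.$$
We claim that
$$\mathcal M_\rho(J')=\{w+\theta\delta:\ w\in\mathcal M_\rho(J),\ 0\le\theta\le\phi(w)\}.$$
The right side is a convex cone that contains every generator of the left side. Conversely, $w+\theta\delta$ lies on the segment from $w\in\mathcal M_\rho(J)$ to $w+\phi(w)\delta\in\mathcal M_\rho(\kappa-J)$. This proves the claim, so each free bit costs one variable and one inequality. □

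Every coefficient in this formulation is a sum of at most two terms $\pm\rho^r$ with $|r|\le2N$. In Definition 4.3, $\rho$ is a power of $\beta$ with exponent at most $2^H$. This gives the stated bound on the entries of $B$.

**Proof of Lemma 4.4 (no look-ahead).** By (S1), for all $k,j\in[0,n-1]$ there is a nonnegative measure $\lambda=\lambda^{k,j}$ on $[0,N-1]$ with
$$\sum_i\lambda_iq^i=m_{k-1},\qquad\sum_i\lambda_i=m_k,\qquad\sum_i\lambda_iq^{-i}=m_{k+1},\qquad\sum_{i:\,i_j=b}\lambda_i=c_{k,j,b}. \tag{7}$$
Hence $c_{k,j,b}\le m_k$, and $q^{-(N-1)}m_{k-1}\le m_k\le m_{k-1}$ for $k\in[0,n]$. This gives $|\sigma_e|\le nLm_0$ and
$$4^{-k}m_k\ge\gamma m_0\qquad(k\in[0,n]). \tag{8}$$
The first two claims follow. If $m_0=0$, all rewards vanish and (4) is trivial. So assume $m_0>0$.

*Step 1: the clocks of the levels decrease.* For $k\in[0,n]$ let
$$s_k=\log_q(m_{k-1}/m_k),\qquad r_k=\lceil s_k-\tfrac12\rceil .$$
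Then $0\le s_k\le N-1$ and $|s_k-r_k|\le\frac12$. The inequality $m_k^2\le m_{k-1}m_{k+1}$ gives $s_{k+1}\le s_k$, and the hypothesis gives $s_0\le\tau$. Therefore
$$\tau\ge r_0\ge r_1\ge\dots\ge r_n\ge0. \tag{9}$$

*Step 2: if $e$ has level $k<n$ and $[r_{k+1},r_k]\subseteq I_e$, then $\sigma_e\ge\frac12\,4^{-k}m_k$.* Fix $j\ge k$ and let $\lambda=\lambda^{k,j}$. Markov's inequality and (7) give
$$\sum_{i>r_k}\lambda_i\le q^{-r_k-1}m_{k-1}\le q^{-1/2}m_k,\qquad\sum_{i<r_{k+1}}\lambda_i\le q^{r_{k+1}-1}m_{k+1}\le q^{-1/2}m_k .$$
Every $i\in[r_{k+1},r_k]$ has $i_j=e_j$, so $c_{k,j,1-e_j}\le2q^{-1/2}m_k$. By (1), the term subtracted in (2) is at most $2nLq^{-1/2}m_k\le m_k/2$.

*Step 3: if $e$ has level $k$ and $\sigma_e>0$, then $\min I_e\le r_k$.* This is trivial for $k=n$. For $k<n$, positivity means $\sum_{j\ge k}c_{k,j,1-e_j}<m_k/L$. Since $\min I_e=\sum_{j\ge k}2^je_j$ and $N/L=\frac18$,
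$$\sum_j2^jc_{k,j,1}\ \ge\sum_{j\ge k,\ e_j=1}2^j(m_k-c_{k,j,0})\ \ge\ m_k\big(\min I_e-\tfrac18\big).$$
By (S2), $(y_{k,h}/m_k)^2\le y_{k,h+1}/m_k$ for every $h<H$. Thus
$$y_{k,0}/m_k\le(m_{k-1}/m_k)^{2^{-H}}=\beta^{s_k}.$$
Put $x=(\beta-1)s_k$, so that $0\le x\le1$ and $x^2\le(\beta-1)/4$. Then
$$\beta^{s_k}\le \exp(x)\le1+x+x^2\le1+(\beta-1)\big(s_k+\tfrac14\big).$$
Substituting both estimates into (S3) gives $\min I_e\le s_k+\frac38\le r_k+\frac78$. The claim follows because $\min I_e$ and $r_k$ are integers.

*Step 4: every later rung is outbid.* Let $e$ maximize $\sigma_e$ among the rungs above $\tau$, and let $k$ be its level. Since $N-1>\tau$, we have $\sigma_e\ge\sigma_{N-1}>0$. By Step 3 and (9),
$$\min I_e\le r_k\le\tau<e .$$
So the interval $[\min I_e,\tau]$ has between $1$ and $2^k-1$ elements. Write this number as $2^{k_1}+\dots+2^{k_\ell}$ with $k_1<\dots<k_\ell<k$.

Cut the interval, from right to left, into blocks $J_1,\dots,J_\ell$ of these sizes. Since $\min I_e$ is a multiple of $2^k$, the left end of $J_i$ is a multiple of $2^{k_i+1}$. Hence $\max J_i$ is a rung of level $k_i$, and its interval is $J_i$.

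Choose the largest $i$ with $r_{k_i}\le\max J_i$. Such an $i$ exists because $\max J_1=\tau$. There are two cases.

- If $i<\ell$, then $r_{k_i+1}\ge r_{k_{i+1}}>\max J_{i+1}$, so $r_{k_i+1}\ge\min J_i$.
- If $i=\ell$, then $r_{k_i+1}\ge r_k\ge\min I_e=\min J_i$.

In both cases $[r_{k_i+1},r_{k_i}]\subseteq J_i$. Apply Step 2 to the rung $e'=\max J_i\le\tau$. Using $k_i<k$, then $\sigma_e\le4^{-k}m_k$ and (8), we get
$$\sigma_{e'}\ \ge\ \tfrac12\,4^{-k_i}m_{k_i}\ \ge\ 2\cdot4^{-k}m_k\ \ge\ \sigma_e+\gamma m_0 .$$
This is (4). □

## B PROOFS FOR SECTION 5

**The constant $\Lambda$.** For $\tau\in[1,N-1]$, let $\mathcal K_\tau$ be the polyhedral cone of all nonnegative triples $z=(p,a,v)$, with no normalization, such that
$$Ba\le0,\qquad R_z(\mathbf 1_i)\le0\ \text{ for all }i,\qquad\sum_ep_e\sigma_e(a^\tau)\le0. \tag{10}$$
This system does not involve $\Lambda$, and its encoding length is $2^{O(n)}$.

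Hoffman's bound gives a constant $1\le C\le2^{2^{O(n)}}$, common to all $\tau$, with the following property. If $z\ge0$ violates each inequality of (10) by at most $\zeta$, then some $z'=(p',a',v')\in\mathcal K_\tau$ satisfies
$$\max_e|\sigma_e(a)-\sigma_e(a')|\le C\zeta. \tag{11}$$
Set $\Lambda=\lceil16nLC/\gamma\rceil$. It has $2^{O(n)}$ bits.

**Proof of Lemma 5.2 (guards).**

*Step 1: points of $\mathcal K_\tau$ have clock at most $\tau$.* Let $z'=(p',a',v')\in\mathcal K_\tau$. Then $a'\in\mathcal S$. Since $a^\tau\ge0$, linearity gives $R_{z'}(a^\tau)\le0$. Also $m_0(a^\tau)=1$, $m_{-1}(a^\tau)=q^\tau$ and $v'^\top Ba^\tau\le0$. Substituting into the definition of $R$ yields
$$q^\tau m_0(a')-m_{-1}(a')\ \ge\ -\sum_ep'_e\sigma_e(a^\tau)\ \ge\ 0. \tag{12}$$

*Step 2: $S$ is positive.* No guard earns more than $S$, and $\sigma_0(a)\ge-S$. By (6), $z$ violates the first two groups of inequalities in (10) by at most $2S/\Lambda$. It satisfies the last inequality strictly, because it lags behind $\tau$.

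Suppose $S=0$. Then $z\in\mathcal K_\tau$, and the second inequality of (12) is strict for $z'=z$. This forces $m_0(a)>0$. Lemma 4.4 then gives $\sigma_{N-1}(a)>0$, which contradicts $S=0$.

*Step 3: transfer from a nearby point.* By (11), some $z'\in\mathcal K_\tau$ satisfies
$$\max_e|\sigma_e(a)-\sigma_e(a')|\le\frac{2CS}\Lambda\le\xi,\qquad\text{where }\ \xi:=\frac{\gamma S}{8nL}\in(0,S/2].$$
By Lemma 4.4, $nL\,m_0(a')\ge\max_e|\sigma_e(a')|\ge S/2$. Hence $\gamma m_0(a')\ge4\xi$, and
$$\sigma_{N-1}(a)\ge\gamma m_0(a')-\xi\ge3\xi>0 .$$
If $\tau=N-1$, nothing more is needed. Otherwise (12) allows us to apply (4) to $a'$, and we obtain
$$\max_{e\le\tau}\sigma_e(a)-\max_{e>\tau}\sigma_e(a)\ge4\xi-2\xi>0. \qquad\square$$

**Proof of Theorem 5.3 (one rung per round).** The size of the tree was computed in Section 5. The bit length of the payoffs follows from those of $B$ and $\Lambda$.

*Parts 1 and 2.* Part 1 is trivial for $t\ge N-1$. Let $z$ be a mixture of strategies of height at most $t\le N-2$. Its vector $p$ is a probability distribution on $[0,t]$, so by (3) it lags behind $\tau=t+1$. Let $S$ be as in Lemma 5.2.

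Suppose some guard earns more than $S$ against $z$. That guard beats every rung, so every pure best response is a guard and has height $0$. Its payoff is positive, so $z$ is not optimal.

Otherwise Lemma 5.2 applies. No rung above $t+1$ is a best response. Rung $N-1$ earns a positive payoff, so again $z$ is not optimal.

*Part 3.* Rung $N-1$ has $a=0$ and $v=0$. By (6), all rungs and row guards earn $0$ against it. Column guard $i$ earns $-\Lambda4^{-n}m_n(\mathbf 1_i)\le0$.

*The uniform strategy.* The proof of parts 1 and 2 used only that $z$ lags behind $t+1$. So it suffices to show that the uniformly random behavioral strategy lags behind every $\tau\ge1$.

Its guards contribute a positive multiple of $\sigma_0(a^\tau)<0$. It chooses all levels with equal probability. At level $0$, each of the $n-1$ free bits differs from the corresponding bit of $\tau$ with probability $\frac12$. The mean reward there under $a^\tau$ is therefore at most $1-L/2$. At level $k\ge1$ the reward is at most $4^{-k}$. The sum over levels is at most $\frac43-\frac L2<0$. □

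**Proof of Corollary 5.4.** Suppose the initial heights are at most $t_0$. The game is symmetric, so part 1 of Theorem 5.3 applies to both players. By induction, after $r$ rounds every member of either population is a mixture of strategies of height at most $t_0+r$. By part 2, an optimal mixture requires $r\ge N-1-t_0$.

Taking $t_0=0$ gives the first claim. At least half of the pure strategies have height at most $N/2-1$, which gives the second.

Finally, let $\varepsilon_n$ be the minimum of $\max_xu(x,z)$ over all mixtures $z$ of strategies of height at most $N-2$, including the uniform strategy. It is positive by part 2. It is the value of a linear program of encoding length $2^{O(n)}$, so $\varepsilon_n\ge2^{-2^{O(n)}}$. By symmetry, any profile of such mixtures has exploitability at least $2\varepsilon_n$. □

## C PROOFS FOR SECTION 6

**Proof of Theorem 6.1.** Let $g_s=u(\cdot,y_s)$ and $h(g)=\max_xg(x)$. Fix the history before round $t$. Generate $\nu^t$ by normalizing independent weights $W_0,\dots,W_{t-1}$ with the Gamma density $w^2e^{-w}/2$. Put
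$$V=\sum_{s<t}W_sg_s,\qquad\Phi_t=\mathbb E_W\,h(V).$$
The sum of the weights has mean $3t$ and is independent of $\nu^t$. Hence $\Phi_t=3t\,\mathbb E_W\max_xu(x,\nu^t)$.

Let $\bar x_t$ be the law of $x_t$ given this history. Since $x_t$ maximizes $V$, we have $h(V-g)\ge h(V)-g(x_t)$. So for every fixed vector $g$,
$$\mathbb E_W[h(V)-h(V-g)]\le\langle\bar x_t,g\rangle. \tag{13}$$

*Step 1: shifting the weights.* Extended by zero, the Gamma density is continuously differentiable. Its score $2/w-1$ has mean $0$ and variance $1$. If $f$ is the joint density of $W$, then for every $b\in\mathbb R^t$,
$$\int|f(w-b)-f(w)|\,dw\le\int|\langle b,\nabla f(w)\rangle|\,dw\le\|b\|_2. \tag{14}$$

*Step 2: one round.* Fix $g$ with $\|g\|_\infty\le1$ and any $\alpha\in\mathbb R^t$. Put $\tilde g=\sum_{s<t}\alpha_sg_s$ and $\delta=\|g-\tilde g\|_\infty$. Let $\chi(\cdot)$ select the first maximizing coordinate of a vector. For $r\ge0$,
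$$h(V+rg)\le h(V)+r\,g(\chi(V+r\tilde g))+2r\delta,$$
$$h(V-g)\le h(V)-g(\chi(V-\tilde g))+2\delta .$$
The vectors $V+r\tilde g$ and $V-\tilde g$ arise from the weights $W+r\alpha$ and $W-\alpha$. By (14), the expectations of $g(\chi(\cdot))$ at these two vectors differ by at most $(r+1)\|\alpha\|_2$. Combining this with the two inequalities and (13),
$$\mathbb E_W\,h(V+rg)-\Phi_t\le r\big[\langle\bar x_t,g\rangle+(r+1)\|\alpha\|_2+4\delta\big].$$

Given the history, this is a deterministic inequality that holds for all such $g$. We may therefore take $g=g_t$, however $y_t$ is chosen. Average over an independent $r$ with the same Gamma law, for which $\mathbb E\,r=3$ and $\mathbb E\,r(r+1)=15$. This gives
$$\Phi_{t+1}-\Phi_t\le3u(\bar x_t,y_t)+15\iota_t,\qquad\iota_t:=\min_\alpha\Big(\|\alpha\|_2+\Big\|g_t-\sum_{s<t}\alpha_sg_s\Big\|_\infty\Big). \tag{15}$$

*Step 3: summing the errors.* We may assume that the column space has dimension exactly $d\ge1$. By John's theorem, it carries a Euclidean norm with $\|g\|_\infty\le|g|\le\sqrt d\,\|g\|_\infty$. In orthonormal coordinates, let
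$$\Sigma_t=I+\sum_{s<t}g_sg_s^\top,\qquad \ell_t=g_t^\top\Sigma_t^{-1}g_t=\min_\alpha\Big(\|\alpha\|_2^2+\Big|g_t-\sum_{s<t}\alpha_sg_s\Big|^2\Big).$$
Then $\iota_t^2\le\min\{1,2\ell_t\}\le\frac52\ln(1+\ell_t)$. Since $\det\Sigma_{t+1}=(1+\ell_t)\det\Sigma_t$ and $\operatorname{tr}\Sigma_T\le d(T+1)$,
$$\sum_{t<T}\ln(1+\ell_t)=\ln\det\Sigma_T\le d\ln(T+1).$$
By Cauchy–Schwarz, $\sum_{t<T}\iota_t\le\sqrt{\frac52\,dT\ln(T+1)}$.

*Step 4: adding the players.* Define $\Psi_t$ and $\bar y_t$ in the same way for player 2, with payoff $-u$. The analogue of (15) has leading term $-3u(x_t,\bar y_t)$. Given the history, both $u(\bar x_t,y_t)$ and $u(x_t,\bar y_t)$ have mean $u(\bar x_t,\bar y_t)$, so the leading terms cancel in expectation. Since $\Phi_1+\Psi_1\le6$,
$$3T\,\mathbb E\,\mathrm{NashConv}(\mu^T,\nu^T)=\mathbb E[\Phi_T+\Psi_T]\le6+30\sqrt{\tfrac52\,dT\ln(T+1)} .$$
Dividing by $3T$ gives the theorem. □

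## D CONCLUSION

A perturbed meta-solver escapes the worst case of double oracle on every game tree at inverse-polynomial accuracy. For exact solutions, no meta-solver has a round bound polynomial in the size of the tree. One hidden move before a public chance state already forces exponentially many rounds, while recombining actions avoids them. The construction uses two successive decisions by the same player, and we leave open whether a strongly polynomial meta-solver exists for all games in which each player moves only once.
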